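\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\calX{\mathcal{X}}
\def\calF{\mathcal{F}}
\def\bbR{\mathbb{R}}
\def\st{{\ :\ }}
\def\floor#1{{\lfloor #1 \rfloor}}
\def\ceil#1{{\lceil #1 \rceil}}

\begin{document}

\title{Fast optimal interval clustering without the Monge property:
Application to Bregman clustering and likelihood maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generic dynamic program for clustering $n$ ordered elements into $k$ intervals takes $O(n^2k)$ steps.
We show that $O(nk\log^2 n)$ elementary operations on convex functions suffice whenever the dissimilarity is convex in a scalar prototype.
The method is exact and deterministic, uses linear memory, accepts cluster size constraints, and needs neither a Voronoi condition nor the Monge property.
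Choosing $k$ with a linear penalty takes $O(n\log^2 n)$ operations.
In particular, the worst-case time for least-squares clustering of an arbitrary sequence into $k$ intervals drops from $O(n^2k)$ to $O(nk\log^2 n)$.
We also treat Bregman divergences, $k$-medians, vector-valued data and complete likelihoods.
\end{abstract}

\noindent {\bf Key words}:
Clustering, dynamic programming, segmentation, convex hulls, Bregman divergences, exponential families.

\section{Introduction}

Cutting an ordered data set $x_1<\dots<x_n$ into $k$ homogeneous {\em intervals} is one of the oldest clustering problems~\cite{Fisher}, and one of the few that can be solved exactly.
The tool is {\em dynamic programming}~\cite{Bellman} (DP).
The generic solver of Nielsen and Nock~\cite{NN} runs in $O(n^2kT_1(n))$ time with $O(nk)$ memory, or in $O(n^2T_1(n))$ time with $O(n^2)$ memory, where $T_1(n)$ is the time needed to compute the cost of one cluster.
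For Bregman divergences, their Summed Area Tables (SATs) give $O(n^2k)$ time.
These bounds hold whatever value $y_l=t(x_l)$ the element $x_l$ carries.

Progress on them has depended on whether the statistic $t$ is monotone.
If it is, the interval costs satisfy the {\em Monge inequality}.
The DP table can then be filled in $O(nk)$ time~\cite{Wu,Gronlund}, and for a single $k$ the work of~\cite{AST,Schieber} has led to the $O(n\log(2+\min\{k,n-k\}))$-time algorithm of Chi and Lian~\cite{ChiLian}.
If it is not, the Monge inequality already fails on three values $u,v,u$, for every Bregman divergence.
This is the usual situation for histograms~\cite{Jagadish} and change points~\cite{Jackson}, and it also occurs for zero-centered Gaussians, where $t(x)=x^2$.
There are fast approximation schemes~\cite{GKS}, and there are exact pruning methods~\cite{PELT,Johnson,Rigaill,FPOP} that are fast on typical data but quadratic in the worst case.
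To our knowledge, the best worst-case bounds for exact solutions have remained $O(n^2k)$ for a prescribed $k$ and $O(n^2)$ with a penalty per cluster, even for the squared distance and for the absolute distance~\cite{L1Potts}.

In this paper, we first remove the quadratic dependence on $n$ for every center-based sum objective whose dissimilarity is {\em convex in a scalar prototype}.
The solver takes $O(nkT\log^2 n)$ time and $O(n)$ memory, with arbitrary bounds on the size of each cluster (Theorem~\ref{thm:main}).
Here $T$ is the time needed to find a minimum, a level set or a common tangent of cluster loss functions.
The solver computes all $nk$ entries of the DP table, so it spends $O(\log^2 n)$ operations per entry instead of $O(n)$.
Model selection with a linear penalty takes $O(nT\log^2 n)$ time (Theorem~\ref{thm:pen}).
Viewing the DP values as functions of the prototype, and the linear size of their lower envelope, are due to Rigaill~\cite{Rigaill} (see also Johnson~\cite{Johnson}).
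Their algorithms scan the envelope at every step.
We avoid the scan: a piece that supports the convex hull of the envelope still does so after a convex function is added, and the times at which the pieces reach the hull can all be found together.

Second, we work out two applications.
For Bregman clustering with an arbitrary statistic (Theorem~\ref{thm:bregman}), we obtain $O(nk\log^2 n)$ arithmetic operations for the squared distance.
Other generators need either a scalar equation solver or, on integer data, a few more logarithmic factors.
We also obtain a near-linear bound per column for $k$-medians, and a subquadratic one for vectors of fixed dimension.
The second application is the maximization of complete likelihoods over contiguous labelings.
For Monge costs the algorithms cited above remain faster than ours, and we claim no improvement there.

\section{Interval clustering with convex dissimilarities\label{sec:generic}}

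Let $\calX=\{x_1<\dots<x_n\}$ be a subset of a totally ordered space, with weights $w_l>0$.
Prototypes range over a compact interval $P\subset\bbR$ of positive length.
Our only assumption on the dissimilarity $d$ is the following:
\begin{quote}
for each $l$, the function $p\mapsto d(x_l,p)$ is convex and Lipschitz on $P$.
\end{quote}
The Lipschitz condition only ensures that subgradients exist at the endpoints of $P$.
Nothing is assumed about the way $d(x_l,\cdot)$ varies with $l$.
For $0\le i<j\le n$, the {\em loss function} and the {\em cost} of the cluster $\{x_{i+1},\dots,x_j\}$ are
\begin{equation}
L_{i,j}(p)=\sum_{l=i+1}^{j} w_l\, d(x_l,p),\qquad e_1(i,j)=\min_{p\in P}L_{i,j}(p).
\end{equation}
We seek delimiters $0=j_0<j_1<\dots<j_k=n$ minimizing $\sum_m e_1(j_{m-1},j_m)$, subject to size constraints $n_m^-\le j_m-j_{m-1}\le n_m^+$ with $n_m^-\ge1$.
As in~\cite{NN}, the optimal cost $e_{j,m}$ of covering the first $j$ elements with the first $m$ clusters satisfies
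\begin{equation}\label{eq:dp}
e_{j,m}=\min_{i\ge0\st n_m^-\le j-i\le n_m^+}\{e_{i,m-1}+e_1(i,j)\},
\end{equation}
with $e_{0,0}=0$, $e_{j,0}=\infty$ for $j>0$, and $\min\emptyset=\infty$.
Some assumption on $e_1$ is needed to beat quadratic time.
If all intervals cost $1$ except for one hidden interior interval of cost $0$, then $k=3$ already requires $\Omega(n^2)$ evaluations.

We access the loss functions through three {\em elementary operations}.
\begin{description}
\item[Minimum.] Compute $e_1(i,j)$.
\item[Level set.] Given $v\in\bbR$, compute the interval $\{p\in P\st L_{i,j}(p)\le v\}$.
\item[Bridge.] Given $v,v'\in\bbR$ and closed intervals $A,A'\subseteq P$ of positive length with $\max A\le\min A'$, compute the largest $\tau$ such that
\[
\min_{p\in A}\{v+L_{i,j}(p)-\tau p\}\le\min_{p\in A'}\{v'+L_{i',j}(p)-\tau p\}.
\]
\end{description}
The last number is the slope of a common lower tangent of two convex arcs; we check in Section~\ref{sec:exposed} that it exists.
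Let $T\ge1$ bound the time of one elementary operation, or of one comparison between numbers they return.
We count arithmetic operations on reals at unit cost, and memory bounds exclude any data structure used by the elementary operations.

\subsection{A block of the DP and its pieces}

A {\em block} consists of index sets $I,J$ with $\max I<\min J$, together with real {\em offsets} $D_i$, $i\in I$.
Solving the block means computing, with a minimizing index, the values
\begin{equation}\label{eq:block}
V_j=\min_{i\in I}\{D_i+e_1(i,j)\},\qquad j\in J.
\end{equation}
We call the elements of $J$ {\em times}.
Exchanging the two minimizations gives
\begin{equation}
V_j=\min_{p\in P}G_j(p),\qquad G_j(p)=\min_{i\in I}\{D_i+L_{i,j}(p)\}.
\end{equation}
The function $G_j$ is continuous but may have many local minima.
For $j<j'$ we have
\begin{equation}\label{eq:increment}
G_{j'}=G_j+L_{j,j'}.
\end{equation}

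The {\em owner} of $p$ is the smallest $i$ attaining the minimum in $G_j(p)$.
For $i<i'$, the inequality $D_i+L_{i,j}(p)\le D_{i'}+L_{i',j}(p)$ is equivalent to
\begin{equation}\label{eq:level}
L_{i,i'}(p)\le D_{i'}-D_i .
\end{equation}
Hence owners do not depend on $j$.
Moreover, Eq.~\ref{eq:level} defines an interval, so no point owned by $i'$ lies between two points owned by $i<i'$.
The sequence of successive owners along $P$ is thus finite and contains no alternation of length four.
It is a Davenport--Schinzel sequence of order $2$, and so has length at most $2|I|-1$~\cite{SA}.

Among the maximal intervals with a constant owner, we discard the single points, merge neighbors that now have the same owner, and take closures.
This gives {\em pieces} $P_1,\dots,P_N$, $N\le2|I|-1$, numbered from left to right.
They have positive lengths and disjoint interiors, and they cover $P$.
If $i_a$ is the owner of piece $a$, then by continuity
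\begin{equation}\label{eq:piece}
G_j=D_{i_a}+L_{i_a,j}\quad\mbox{on $P_a$, for all $j\in J$.}
\end{equation}

To compute the pieces, we split $I$ into halves, recurse, and overlay the two lists.
In each of the $O(|I|)$ cells of the overlay two indices compete, and one level set operation (Eq.~\ref{eq:level}) divides the cell between them.
We then merge neighbors with the same owner.
The total time is $O(|I|\,T\log(2|I|))$.

\subsection{Exposed pieces remain exposed\label{sec:exposed}}

For a piece $a$, a time $j$ and a {\em slope} $\tau\in\bbR$, let
\begin{equation}
h_{a,j}(\tau)=\min_{p\in P_a}\{G_j(p)-\tau p\}.
\end{equation}
We say that $a$ {\em beats} $b$ at $(j,\tau)$ if $(h_{a,j}(\tau),a)$ is lexicographically smaller than $(h_{b,j}(\tau),b)$.
This is a strict total order on the pieces, so no general position assumption will be needed.
The {\em winner} of a family $\calF$ of pieces is the member that beats all the others.
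A piece is {\em exposed in $\calF$} at time $j$ if it is the winner of $\calF$ at $(j,\tau)$ for some $\tau$.
When no family is named, we mean the family of all $N$ pieces.

If $b$ is the winner at $(j,0)$, then Eq.~\ref{eq:piece} gives $V_j=h_{b,j}(0)\ge D_{i_b}+e_1(i_b,j)\ge V_j$.
Thus $i_b$ is a minimizing index in Eq.~\ref{eq:block}, and it suffices to find this winner for each $j$.

Fix $j$ and two pieces $a<b$.
Let $\tau<\tau'$, let $p\in P_a$ attain $h_{a,j}(\tau')$, and let $q\in P_b$ attain $h_{b,j}(\tau)$.
Then
\[
h_{a,j}(\tau')\ge h_{a,j}(\tau)-(\tau'-\tau)p,\qquad
h_{b,j}(\tau')\le h_{b,j}(\tau)-(\tau'-\tau)q .
\]
Since $p\le q$, the continuous function $h_{a,j}-h_{b,j}$ is nondecreasing.
It tends to $+\infty$ as $\tau\to+\infty$ because $\max P_a<\max P_b$, and to $-\infty$ as $\tau\to-\infty$ because $\min P_a<\min P_b$.
So it has a largest zero $\sigma_j(a,b)$.
By Eq.~\ref{eq:piece}, this zero is returned by one bridge operation (the same argument shows that every bridge exists), and
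\begin{equation}\label{eq:threshold}
\mbox{$a$ beats $b$ at $(j,\tau)$}\iff \tau\le\sigma_j(a,b).
\end{equation}
It follows that the winner of any family is nondecreasing in $\tau$, and that the first and last members of a family are always exposed in it.

The pieces exposed in a sorted family $\calF$ at time $j$ are found by a stack scan, as for a planar convex hull~\cite{Graham}.
We push the members of $\calF$ from left to right.
Before pushing $c$, as long as the stack ends with two pieces $a<b$ such that $\sigma_j(a,b)\ge\sigma_j(b,c)$, we pop $b$.
This takes $O(|\calF|T)$ time.
A popped piece is never the winner of $\calF$, since that would require $\sigma_j(a,b)<\tau\le\sigma_j(b,c)$.
The final stack $s_1<\dots<s_r$ satisfies
\begin{equation}\label{eq:sorted}
\sigma_j(s_1,s_2)<\sigma_j(s_2,s_3)<\dots<\sigma_j(s_{r-1},s_r).
\end{equation}
Suppose that $\sigma_j(s_{u-1},s_u)<\tau\le\sigma_j(s_u,s_{u+1})$, where a bound is omitted if its piece does not exist.
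By Eqs.~\ref{eq:threshold} and~\ref{eq:sorted} and transitivity, $s_u$ beats the rest of the stack, so it is the winner of $\calF$.
Hence the stack consists exactly of the pieces exposed in $\calF$, and the winner at a given slope can be found among them by binary search.

We now let the time vary.
Suppose that $b$ is the winner at $(j,\tau)$, let $p^*\in P_b$ attain $h_{b,j}(\tau)$, and let $j'>j$.
Take a subgradient $\xi$ of the convex function $L_{j,j'}$ at $p^*$, and put $\gamma=L_{j,j'}(p^*)-\xi p^*$.
Then $L_{j,j'}(p)-\xi p\ge\gamma$ on $P$, with equality at $p^*$.
By Eq.~\ref{eq:increment},
\[
h_{a,j'}(\tau+\xi)\ge h_{a,j}(\tau)+\gamma\quad\mbox{for every piece $a$, with equality for $a=b$.}
\]
So $b$ is the winner at $(j',\tau+\xi)$.
We have proved the property that takes the place of the Monge inequality.

\begin{lemma}\label{lem:persist}
A piece that is exposed at some time is exposed at all later times.
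\end{lemma}

\subsection{Solving a block using birth times}

The {\em birth time} $\beta(b)\in J\cup\{\infty\}$ of a piece is the first time at which it is exposed, or $\infty$ if there is none.
By Lemma~\ref{lem:persist}, the pieces exposed at time $j$ are exactly those with $\beta(b)\le j$.
We have $\beta(1)=\beta(N)=\min J$.
We find the other birth times by a simultaneous binary search, a standard offline device.
What has to be shown is that each step can be made on the undecided pieces alone.

A {\em call} $(K,a,c,\Lambda)$ consists of a set $K$ of consecutive elements of $J\cup\{\infty\}$, two pieces $a<c$, and a sorted list $\Lambda$, such that:
\begin{enumerate}
\item[(i)] $\beta(a)\le\min K$ and $\beta(c)\le\min K$;
\item[(ii)] every piece $b$ with $a<b<c$ has $\beta(b)\ge\min K$;
\item[(iii)] $\Lambda=\{b\st a<b<c,\ \beta(b)\in K\}$.
\end{enumerate}
The initial call is $(J\cup\{\infty\},1,N,\{2,\dots,N-1\})$.
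Calls with an empty list are never made.
If $|K|=1$, then (iii) gives the birth time of every member of $\Lambda$.
Otherwise we split $K$ into an earlier half $K_1$ and a later half $K_2$, and set $j=\max K_1\in J$.
We run the stack scan at time $j$ on the family $\calF=\{a\}\cup\Lambda\cup\{c\}$.

We claim that a member of $\Lambda$ is exposed in $\calF$ at time $j$ if and only if it is exposed at time $j$ among all pieces.
The ``if'' part is immediate.
For the converse, (i) gives slopes $\tau_a<\tau_c$ at which $a$ and $c$, respectively, are the winners among all pieces at time $j$.
By monotonicity, the winner of $\calF$ is $a$ for $\tau\le\tau_a$ and $c$ for $\tau\ge\tau_c$.
So a piece $b\in\Lambda$ can win in $\calF$ only at some $\tau\in(\tau_a,\tau_c)$.
At this slope, the winner $b'$ among all pieces satisfies $a\le b'\le c$ and $\beta(b')\le j$.
By (ii) and (iii), $b'$ belongs to $\calF$.
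Therefore $b'=b$, which proves the claim.

The scan thus yields $\Lambda_1=\{b\in\Lambda\st\beta(b)\in K_1\}$.
We make the call $(K_1,a,c,\Lambda_1)$, which clearly satisfies (i)--(iii).
For each pair $a'<c'$ of consecutive members of $\{a\}\cup\Lambda_1\cup\{c\}$, we also make the call
\[
(K_2,a',c',\{b\in\Lambda\st a'<b<c'\}).
\]
It satisfies (i)--(iii) because $a'$ and $c'$ are born by time $j$, while no piece between them is.

A call costs $O((|\Lambda|+2)T)=O(|\Lambda|T)$ time.
The lists at a given recursion depth are disjoint, and there are $O(\log(2|J|))$ depths.
Processing one depth after another, we obtain all birth times in $O(NT\log(2|J|))$ time and $O(N+|J|)$ memory.

Finally, we sweep $J$ in increasing order and insert each piece, at its birth time, into a balanced search tree with successor pointers.
At time $j$ the tree holds exactly the exposed pieces $s_1<\dots<s_r$.
By Eq.~\ref{eq:sorted}, the winner at $(j,0)$ is the first $s_u$ with $\sigma_j(s_u,s_{u+1})\ge0$, or $s_r$ if there is none.
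One descent in the tree finds it with $O(\log(2N))$ bridge operations, and one minimum operation then gives $V_j$.

\begin{lemma}\label{lem:block}
A block of size $s=|I|+|J|$ can be solved in $O(sT\log s)$ time using $O(s)$ memory.
\end{lemma}

\subsection{Filling the DP table under size constraints\label{sec:table}}

Fix a column $m$ of Eq.~\ref{eq:dp}, and call a pair $(i,j)$ {\em admissible} if $n_m^-\le j-i\le n_m^+$.
Let $M$ be the power of two with $n<M\le2n$.
A {\em dyadic square} is a product $I\times J\subseteq\{0,\dots,M-1\}^2$ of two dyadic intervals of the same length.
The maximal dyadic squares made of admissible pairs partition the admissible pairs.
Each of them has $\max I<\min J$, because $n_m^-\ge1$.

The parent $I'\times J'$ of a maximal square contains both admissible and inadmissible pairs.
So it contains a pair with $j-i\in\{n_m^-,n_m^+\}$, which means that $I'$ meets one of the translates $J'-n_m^-$ and $J'-n_m^+$.
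This leaves at most four choices of $I'$ for a given $J'$.
Consequently, each dyadic interval $J$ occurs in at most eight maximal squares, which can be listed in constant time.
The side lengths of all maximal squares therefore sum to $O(n\log n)$.

From each square we remove the indices larger than $n$ and the indices $i\in I$ with $e_{i,m-1}=\infty$.
If the rest is nonempty, it is a block with offsets $D_i=e_{i,m-1}$.
The entry $e_{j,m}$ is the least of the values $V_j$ over these blocks.
By Lemma~\ref{lem:block}, the whole column takes $O(nT\log^2 n)$ time and $O(n)$ memory.

To recover the delimiters without storing the table, we use Hirschberg's technique~\cite{Hirschberg}, as is done for Monge costs in~\cite{Gronlund}.
We keep two columns at a time.
From column $\floor{k/2}$ on, each entry also records the delimiter $j_{\floor{k/2}}$ of a solution attaining it.
Entry $(n,k)$ then gives the middle delimiter of an optimal clustering, and we recurse on its two sides with their own size constraints.
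The subproblems at depth $q\le\ceil{\log_2k}$ have disjoint sets of elements and at most $\ceil{k/2^q}$ clusters each.
These numbers sum to $O(k)$, so the time grows only by a constant factor.

\begin{theorem}\label{thm:main}
Suppose that the dissimilarity is convex and Lipschitz in a scalar prototype.
Then an optimal clustering of $n$ weighted elements into $k$ intervals, with any feasible lower and upper bounds on the size of each cluster, can be computed deterministically in $O(nkT\log^2 n)$ time using $O(n)$ memory.
All entries $e_{j,m}$ of the DP table are produced along the way.
\end{theorem}

\subsection{Choosing $k$: Model selection}

Let the size bounds $n^-,n^+$ be the same for all clusters.
Theorem~\ref{thm:main} produces $e_{n,1},\dots,e_{n,k}$, and so minimizes any regularized cost $e_{n,m}+f(m)$ over $m\le k$.
For a linear penalty $f(m)=\lambda m$, the factor $k$ can be avoided.
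The optimal regularized cost $E_j$ of the first $j$ elements satisfies~\cite{Jackson}
\begin{equation}
E_0=0,\qquad E_j=\min_{i\ge0\st n^-\le j-i\le n^+}\{E_i+\lambda+e_1(i,j)\}.
\end{equation}
We initialize $E_j=\infty$ for $j>0$ and process the squares $I\times J$ of Section~\ref{sec:table} in increasing order of $\min J$.
Each is solved with offsets $E_i+\lambda$, and its values are used to lower the entries $E_j$, $j\in J$.
These offsets are final when they are used.
Indeed, a square $I'\times J'$ that can change $E_i$, $i\in I$, has $\min J'\le i<\min J$, and so has been processed already.
One minimizing index per entry suffices for backtracking.

\begin{theorem}\label{thm:pen}
Under the assumption of Theorem~\ref{thm:main}, an interval clustering that minimizes the cost plus $\lambda$ times the number of clusters can be computed in $O(nT\log^2 n)$ time using $O(n)$ memory.
\end{theorem}

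\subsection{Finite sets of prototypes\label{sec:finite}}

Suppose now that prototypes must be taken from a sorted array $p_1<\dots<p_U$, $U\ge2$, which may be given implicitly.
Let $T_0\ge1$ bound the time needed to obtain $p_u$ and $L_{i,j}(p_u)$.
We replace each $d(x_l,\cdot)$ by its piecewise linear interpolant on $P=[p_1,p_U]$, which is again convex.
Every loss function then attains its minimum at some $p_u$, so the cluster costs are those of the finite problem.

The edge slopes of $L_{i,j}$ are nondecreasing.
Binary search on them minimizes $L_{i,j}(p)-\tau p$ over any subinterval in $O(T_0\log U)$ time.
A level set takes one more binary search on each side of a minimizer of $L_{i,j}$.

For a bridge, let $\Delta(\tau)$ be the left side minus the right side of its defining inequality.
This function is continuous, nondecreasing, unbounded in both directions and piecewise affine.
Its breakpoints are among the edge slopes of the two arcs.
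A binary search in each of the two slope lists finds the largest slope $\tau^-$ with $\Delta(\tau^-)\le0$ and the smallest slope $\tau^+$ with $\Delta(\tau^+)>0$, where a missing value is taken to be infinite.
Between $\tau^-$ and $\tau^+$ the function $\Delta$ is affine and not constant, and its zero is the bridge.
We have evaluated $\Delta$ only $O(\log U)$ times.

\begin{lemma}\label{lem:finite}
For $U$ allowed prototypes, Theorems~\ref{thm:main} and~\ref{thm:pen} hold with $T=O(T_0\log^2U)$, and the algorithms access the loss functions by evaluation only.
\end{lemma}

\section{Optimal Bregman interval clustering\label{sec:bregman}}

Let $F$ be strictly convex and differentiable on an open interval that contains the values $y_l=t(x_l)$.
The values may come in any order, and we may assume that they are not all equal.
The dissimilarity between $x_l$ and a center $\mu$ is the Bregman divergence
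\begin{equation}
B_F(y_l:\mu)=F(y_l)-F(\mu)-(y_l-\mu)F'(\mu).
\end{equation}
The best center of a cluster is its weighted mean~\cite{Banerjee}, so we may restrict $\mu$ to $[y_{\min},y_{\max}]$.

These costs are not Monge in general.
Take the values $u,v,u$ with $u\ne v$ and unit weights.
Then $e_1(0,2)+e_1(1,3)$ is the cost of the single cluster $\{u,u,v,v\}$.
This exceeds the cost of $\{u,u,v\}$, which is $e_1(0,3)+e_1(1,2)$, whereas the Monge inequality asks for the reverse.

The divergence need not be convex in $\mu$, but it is convex in the dual parameter $p=F'(\mu)$.
Indeed, with $F^*$ the convex conjugate of $F$,
\begin{equation}
B_F(y_l:\mu)=F(y_l)+F^*(p)-y_lp .
\end{equation}
The derivative in $p$ is $\mu-y_l$, which is bounded on $P=[F'(y_{\min}),F'(y_{\max})]$.
Thus Section~\ref{sec:generic} applies.
We represent each prototype $p$ by its center $\mu$.

Following~\cite{NN}, we precompute the SATs $W_j=\sum_{l\le j}w_l$, $S_j=\sum_{l\le j}w_ly_l$ and $R_j=\sum_{l\le j}w_lF(y_l)$.
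Since $F^*(p)=\mu F'(\mu)-F(\mu)$, the value
\begin{equation}
L_{i,j}(p)=(R_j-R_i)+(W_j-W_i)F^*(p)-(S_j-S_i)p
\end{equation}
takes constant time, counting evaluations of $F$ and $F'$ at unit cost.
So does the minimum of $L_{i,j}(p)-\tau p$ over a subinterval: its center is $(S_j-S_i+\tau)/(W_j-W_i)$, clamped to the corresponding range of centers.
A level set or a bridge therefore amounts to at most two {\em monotone scalar equations}, each asking for the last zero of a continuous monotone function that can be evaluated in constant time.
Functional pruning~\cite{Rigaill,FPOP} likewise solves equations for its level sets.
In two important cases, no equation solver is needed.

The first is $F(y)=y^2$.
The endpoints of a piece are then endpoints of $P$ or roots of the quadratic equations given by Eq.~\ref{eq:level}.
Each $h_{a,j}$ consists of three polynomial parts of degree at most two, so a bridge requires a constant number of quadratic equations.
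Hence $T=O(1)$ if square roots are allowed.
They can also be avoided.
Endpoints and bridges are used only in comparisons, and each is defined by a formula of bounded size in $O(1)$ offsets, SAT entries and input values.
By quantifier elimination over the reals, each comparison reduces to $O(1)$ polynomial sign tests of bounded degree in those numbers.
The DP entries themselves are computed rationally, as $D_i+e_1(i,j)$.

The second case is that of an arbitrary $F$ with integer values and weights.
Let $Y=y_{\max}-y_{\min}$ and $W=W_n$.
Every cluster mean is a fraction with denominator at most $W$, and two distinct such fractions differ by at least $1/W^2$.
Cut $[y_{\min},y_{\max})$ into half-open cells of length $1/W^2$.
In each cell take the unique fraction with denominator at most $W$ if there is one, and the left endpoint otherwise.
Finally add $y_{\max}$.
This defines a sorted array of $U=YW^2+1$ centers that contains every cluster mean, so restricting the centers to it changes no cost.
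Any entry is obtained in $O(\log W)$ integer operations by continued fractions.
Lemma~\ref{lem:finite} applies with $T_0=O(\log W)$.

\begin{theorem}\label{thm:bregman}
For values $y_1,\dots,y_n$ in arbitrary order and arbitrary size constraints, an optimal Bregman clustering into $k$ intervals can be computed exactly, using $O(n)$ memory, with
\begin{enumerate}
\item[(a)] $O(nk\log^2 n)$ arithmetic operations and comparisons, for the squared distance;
\item[(b)] $O(nk\log^2 n)$ arithmetic operations, evaluations of $F$ and $F'$, and monotone scalar equations, for any $F$;
\item[(c)] $O(nk\log^2 n\log^3(YW))$ arithmetic operations and evaluations of $F$ and $F'$, for any $F$, when the values are integers of range $Y$ and the weights are integers of sum $W$.
\end{enumerate}
For the penalized problem of Theorem~\ref{thm:pen}, the same bounds hold without the factor $k$.
\end{theorem}

We add two variants.
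For $k$-medians, $d(x_l,p)=|y_l-p|$, and the prototypes can be restricted to the $U\le n$ distinct values.
Evaluating $L_{i,j}(p)$ requires the SATs and the sums of $w_l$ and $w_ly_l$ over $\{l\st i<l\le j,\ y_l\le p\}$.
A persistent search tree over the prefixes of the sequence, built in $O(n\log n)$ time and memory, returns these sums in $O(\log n)$ time.
Lemma~\ref{lem:finite} gives $T=O(\log^3n)$.

For vectors $y_l\in\bbR^\delta$ of fixed dimension $\delta\ge2$ and the squared Euclidean distance, the prototype is no longer a scalar, and we solve blocks by linearization instead.
With $R_j=\sum_{l\le j}w_l\|y_l\|^2$, we have $e_1(i,j)=R_j-R_i-\|S_j-S_i\|^2/(W_j-W_i)$.
Put $C_i=D_i-R_i$.
Since $W_j>W_i$ throughout a block, $V_j-R_j$ is the largest $v$ such that $\|S_j-S_i\|^2\le(W_j-W_i)(C_i-v)$ for all $i\in I$.
Expanding, this condition reads
\begin{equation}
(\|S_j\|^2+W_jv)-2\langle S_i,S_j\rangle-C_iW_j-W_iv+\|S_i\|^2+W_iC_i\le0\qquad(i\in I).
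\end{equation}
It says that the point $z_j(v)=(S_j,W_j,v,\|S_j\|^2+W_jv)\in\bbR^{\delta+3}$ lies in an intersection of $|I|$ halfspaces that does not depend on $j$.
The point $z_j(v)$ moves along a line, and it lies strictly inside every halfspace for
\[
v=\min_{i\in I}C_i-1-\frac{2\|S_j\|^2+2\max_{i\in I}\|S_i\|^2}{W_j-W_{\max I}} .
\]
So each $V_j$ is given by one ray shooting query from inside a convex polyhedron.

We use the following result of~\cite{AM,MS}.
Fix a dimension $q\ge4$ and $\varepsilon>0$, and let $g=\floor{q/2}$.
For any $s\le Z\le s^g$, an intersection of $s$ halfspaces in $\bbR^q$ can be preprocessed in $O(Z^{1+\varepsilon})$ time so that such a query takes $O(s^{1+\varepsilon}/Z^{1/g})$ time.
With $Z=s^{2g/(g+1)}$, and after rescaling $\varepsilon$, a block of size $s$ costs $O(s^{2-2/(g+1)+\varepsilon})$.
The blocks of a column have size $O(n)$ and total size $O(n\log n)$.

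\begin{lemma}
For values in arbitrary order and arbitrary size constraints, an optimal $k$-medians clustering into intervals can be computed in $O(nk\log^5n)$ time.
For vectors of fixed dimension $\delta\ge2$, an optimal least-squares clustering into $k$ intervals can be computed in $O(kn^{2-2/(g+1)+\varepsilon})$ time for every fixed $\varepsilon>0$, where $g=\floor{(\delta+3)/2}$.
In the plane, this is $O(kn^{4/3+\varepsilon})$.
\end{lemma}

\section{Likelihood maximization by hard clustering}

Let $z_l$ be the observation attached to $x_l$.
It may be $x_l$ itself, as in~\cite{NN}, or a measurement made at position $x_l$.
Given a family of densities $f(z;p)$ and positive proportions $\alpha_1,\dots,\alpha_k$, the {\em complete log-likelihood} of a contiguous labeling is
\begin{equation}\label{eq:lc}
l_c=\sum_{m=1}^k\ \sum_{l=j_{m-1}+1}^{j_m}w_l\log\big(\alpha_mf(z_l;p_m)\big).
\end{equation}
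The learning scheme of~\cite{NN} alternates between maximizing $l_c$ by DP for fixed proportions and updating the proportions.
Omitting the proportions gives maximum likelihood estimation of change points.

Set $d(x_l,p)=-\log f(z_l;p)$.
The $m$-th cluster then costs $e_1(i,j)-(W_j-W_i)\log\alpha_m$.
In column $m$, we therefore use the offsets $e_{i,m-1}+W_i\log\alpha_m$ and subtract $W_j\log\alpha_m$ from the result.
The convexity assumption holds, on every compact interval interior to the parameter space, for the following families:
\begin{itemize}
\item exponential families of order one, where $d(x_l,p)$ is $F^*(p)-p\,t(z_l)$ plus a term free of $p$;
\item location families $f_0(z-p)$ and scale families $pf_0(pz)$, $p>0$, where $f_0$ is positive and log-concave;
\item the curved family $N(\mu,\mu^2)$, $\mu>0$, for which $p=1/\mu$ gives $d(x_l,p)=-\log p+\frac12(pz_l-1)^2$ up to a constant.
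\end{itemize}
If each $d(x_l,\cdot)$ has a minimizer interior to the parameter space, an interval $P$ containing these $n$ points loses nothing, because it contains a minimizer of every partial sum.
The first family is the Bregman case of Section~\ref{sec:bregman}~\cite{Banerjee}, and the Laplacian location family is the $k$-medians case.
For the curved family, SATs of $w_l$, $w_lz_l$ and $w_lz_l^2$ evaluate the loss in constant time.
Minimizing $L_{i,j}(p)-\tau p$ is then a quadratic equation, so the elementary operations again reduce to $O(1)$ monotone scalar equations.

\begin{lemma}
If each $-\log f(z_l;\cdot)$ is convex and Lipschitz on $P$, then for prescribed proportions the complete log-likelihood of Eq.~\ref{eq:lc} can be maximized over the delimiters and the parameters in $O(nkT\log^2 n)$ time.
Without the proportions, the log-likelihood with a linear penalty on the number of intervals can be maximized in $O(nT\log^2n)$ time.
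\end{lemma}

The lemma makes no assumption on how often two densities cross.
It optimizes over contiguous labelings only, and it does not optimize the proportions.

\section{Conclusion}

Convexity in a scalar prototype is enough to fill a column of the interval clustering DP with $O(n\log^2n)$ elementary operations, in place of $O(n^2)$ steps.
This gives an exact $O(nkT\log^2 n)$-time solver with linear memory and arbitrary size constraints, and an $O(nT\log^2 n)$-time solver for model selection with a linear penalty.
It applies to Bregman divergences, $k$-medians and one-parameter log-concave likelihoods, whatever the order of the values, and $T$ is constant for the squared distance.
We leave open whether a near-linear bound per column holds for two-parameter prototypes, such as Gaussians with free means and variances.

\begin{thebibliography}{99}

\bibitem{AM} P.~K. Agarwal and J.~Matou\v{s}ek.
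Ray shooting and parametric search.
{\em SIAM J. Comput.}, 22, 1993.

\bibitem{AST} A.~Aggarwal, B.~Schieber, and T.~Tokuyama.
Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications.
{\em Discrete Comput. Geom.}, 12, 1994.

\bibitem{Banerjee} A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh.
Clustering with Bregman divergences.
{\em J. Mach. Learn. Res.}, 6, 2005.

\bibitem{Bellman} R.~Bellman.
A note on cluster analysis and dynamic programming.
{\em Math. Biosci.}, 18, 1973.

\bibitem{ChiLian} S.~Chi and J.~Lian.
A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs.
arXiv:2611.37194, 2026.

\bibitem{Fisher} W.~D. Fisher.
On grouping for maximum homogeneity.
{\em J. Amer. Statist. Assoc.}, 53, 1958.

\bibitem{Graham} R.~L. Graham.
An efficient algorithm for determining the convex hull of a finite planar set.
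{\em Inform. Process. Lett.}, 1, 1972.

\bibitem{Gronlund} A.~Gr{\o}nlund, K.~G. Larsen, A.~Mathiasen, J.~S. Nielsen, S.~Schneider, and M.~Song.
Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D.
arXiv:1701.07204, 2017.

\bibitem{GKS} S.~Guha, N.~Koudas, and K.~Shim.
Approximation and streaming algorithms for histogram construction problems.
{\em ACM Trans. Database Syst.}, 31, 2006.

\bibitem{Hirschberg} D.~S. Hirschberg.
A linear space algorithm for computing maximal common subsequences.
{\em Comm. ACM}, 18, 1975.

\bibitem{Jackson} B.~Jackson, J.~D. Scargle, et al.
An algorithm for optimal partitioning of data on an interval.
{\em IEEE Signal Process. Lett.}, 12, 2005.

\bibitem{Jagadish} H.~V. Jagadish, N.~Koudas, S.~Muthukrishnan, V.~Poosala, K.~C. Sevcik, and T.~Suel.
Optimal histograms with quality guarantees.
In {\em Proc. VLDB}, 1998.

\bibitem{Johnson} N.~A. Johnson.
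A dynamic programming algorithm for the fused lasso and $L_0$-segmentation.
{\em J. Comput. Graph. Statist.}, 22, 2013.

\bibitem{PELT} R.~Killick, P.~Fearnhead, and I.~A. Eckley.
Optimal detection of changepoints with a linear computational cost.
{\em J. Amer. Statist. Assoc.}, 107, 2012.

\bibitem{FPOP} R.~Maidstone, T.~Hocking, G.~Rigaill, and P.~Fearnhead.
On optimal multiple changepoint algorithms for large data.
{\em Stat. Comput.}, 27, 2017.

\bibitem{MS} J.~Matou\v{s}ek and O.~Schwarzkopf.
On ray shooting in convex polytopes.
{\em Discrete Comput. Geom.}, 10, 1993.

\bibitem{NN} F.~Nielsen and R.~Nock.
Optimal interval clustering: Application to Bregman clustering and statistical mixture learning.
arXiv:1403.2485, 2014.

\bibitem{Rigaill} G.~Rigaill.
A pruned dynamic programming algorithm to recover the best segmentations with $1$ to $K_{\max}$ change-points.
{\em J. Soc. Fran\c{c}aise de Statistique}, 156, 2015.

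\bibitem{Schieber} B.~Schieber.
Computing a minimum weight $k$-link path in graphs with the concave Monge property.
{\em J. Algorithms}, 29, 1998.

\bibitem{SA} M.~Sharir and P.~K. Agarwal.
{\em Davenport--Schinzel Sequences and Their Geometric Applications}.
Cambridge University Press, 1995.

\bibitem{L1Potts} A.~Weinmann, M.~Storath, and L.~Demaret.
The $L^1$-Potts functional for robust jump-sparse reconstruction.
{\em SIAM J. Numer. Anal.}, 53, 2015.

\bibitem{Wu} X.~Wu.
Optimal quantization by matrix searching.
{\em J. Algorithms}, 12, 1991.

\end{thebibliography}

\end{document}
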